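# When Weak Pairs Beat Strong Demonstrations: Polynomial-Time Delta Learning of Well-Conditioned Low-Rank Utilities

Claude

*Autonomous unpublished manuscript*

## Abstract

The delta learning hypothesis holds that a pair of weak responses can teach more than either response shows. We prove a computational form of it for utilities on token sequences that have low rank at every prompt–response split. Two black-box teachers answer prompts of every length, and a noisy pass/fail judge reports only whether the two answers received different grades. Suppose that the utility is well conditioned on this data, the teachers meet a second-moment diversity condition, and the first teacher is slightly better on average. We give a polynomial-time moment algorithm that recovers the utility of **every** sequence, up to an additive constant and error $\varepsilon$. This includes sequences far better than any in the data. We then classify all finite feedback rules based on the two grades. Every non-additive rule gives the same guarantee. If learning parity with noise is hard, no additive rule does, even when supplemented with near-optimal demonstrations. Flagging ties is non-additive, whereas breaking ties at random is additive.

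## 1 Introduction

A good demonstration seems more valuable than two poor attempts. Geng et al. (2025) challenged this view with the **delta learning hypothesis**: the difference between two weak responses can move a model beyond both. They improved an 8B model using responses from 3B and 1.5B teachers. They also asked what makes a delta informative, and whether labels on human-level outputs could train superhuman models.

Their theorem gives a small improvement in logistic regression with Gaussian inputs. Its expected update is a difference of two terms, each involving one teacher, so breaking up the pairs would leave it unchanged. This leaves a basic question: can pairing let an efficient learner acquire something that it cannot acquire from individual responses, even very good ones?

We show that it can. We study utilities computed by products of small token-dependent matrices. These include counts of patterns, rewards of finite automata, and sums of parities of any degree.

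**Weak pairs can determine the utility of every response.** Given prompts of every length, and under the conditioning, diversity and teacher-gap conditions of Section 3.1, polynomially many pairs give a reward model that is accurate on all sequences (Theorem 3.1). The learner runs in polynomial time and never chooses what is judged. The teachers are accessed only by sampling and need not have low rank. For rewards of deterministic automata, the learner also finds near-optimal responses.

**The gain comes from an interaction between the two responses.** For a pass/fail judge, and assuming that noisy parity is hard, a feedback rule supports this guarantee exactly when it is not additive in the two grades (Theorem 4.1). On the hard instances, near-optimal demonstrations leave every efficient learner essentially at chance. Weak pairs with their ties flagged lead to optimal answers.

The main obstacle is that a teacher's responses depend on the prompt. Correcting for this with an estimated model can amplify errors at each token. We construct a correction with quadratic error, which prevents this growth.

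Our setting differs from the recipe of Geng et al. in two ways. It uses a judge on the weak responses, and the learner is a moment method rather than DPO (Rafailov et al., 2023).

## 2 A Warm-up Case Study

**Data.** Let the utility of $s\in\{\pm1\}^H$ be $\mu(s)=\theta\prod_{j\in S}s_j$, for an unknown set $S$ and a constant $0<\theta<1$. A judge assigns a grade $J\in\{\pm1\}$ with mean $\mu(s)$. Learning $S$ from independent graded strings is learning parity with noise.

**Pairs.** Now draw a uniform prompt of length $t$ and two uniform responses $y_c,y_r$, graded independently. The prompt cancels in the product of the grades:

$$\mathbb E[J_cJ_r\mid x,y_c,y_r]=\theta^2\prod_{j\in S,\;j>t}y_{c,j}\,y_{r,j}.$$

The product $J_cJ_r$ records only whether the pair is tied.

**Result.** Suppose the part of $S$ after position $t+1$ is known. Multiply $J_cJ_r$ by the known factors and by $y_{c,t+1}y_{r,t+1}$. The mean is $\theta^2$ if $t+1\in S$, and zero otherwise. A backward sweep therefore recovers $S$.

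This cancellation is classical (Goldreich & Levin, 1989; Kushilevitz & Mansour, 1993). The sweep is easy because the teachers ignore the prompt and each step can be rounded to an exact answer. Neither holds in general.

## 3 Delta Learning of Low-Rank Utilities, Provably

### 3.1 Problem Setup and Notation

**Prompts and teachers.** Let $\Sigma$ contain $V\ge2$ tokens, and let $\mu:\Sigma^H\to[-1,1]$ be an unknown utility. For each $0\le t<H$, prompts $x\in\Sigma^t$ have a distribution $D_t$. Given $x$, two teachers independently produce responses $y_c\sim q_c(\cdot\mid x)$ and $y_r\sim q_r(\cdot\mid x)$ in $\Sigma^{H-t}$. We call these chosen and rejected according to their source.

Let $\nu_t$ be the marginal law of $y_c$, and let $\nu_H$ be the point mass on the empty string. Define the pooled response law

$$\rho_t=\tfrac12\nu_t+\tfrac12\bigl(\mathrm{Uniform}(\Sigma)\otimes\nu_{t+1}\bigr).$$

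**Feedback.** Each pair receives a number $z\in[-1,1]$ with

$$\mathbb E[z\mid x,y_c,y_r]=\alpha_c(x,y_c)+\alpha_r(x,y_r)+\lambda\,\mu(xy_c)\mu(xy_r).\tag{1}$$

Here $\lambda\ne0$ is known, and the functions $\alpha_c,\alpha_r$ are arbitrary and unknown. For example, suppose the responses receive independent $\pm1$ grades with means given by $\mu$. The indicator that the grades differ satisfies (1) with $\lambda=-1/2$.

The learner receives $N$ independent tuples $(x,y_c,y_r,z)$ for each $t$. It may also sample further, unjudged responses from the teachers on these prompts.

**Rank.** Put $m_t(x)=\mathbb E_{y\sim\nu_t}\mu(xy)$. Let $w_t$ be the rank of the matrix $(\mu(xy)-m_t(x))_{x,y}$, and assume $w_t\le w$ for all $t$. Thus

$$\mu(xy)=m_t(x)+\langle u_t(x),b_t(y)\rangle,\qquad u_t(x),b_t(y)\in\mathbb R^{w_t}.\tag{2}$$

Write $\bar b_t=(b_t,1)$, so that $\bar b_H=1$. There are unique matrices $A_j(a)$, for $a\in\Sigma$, with $\bar b_{j-1}(ay)=A_j(a)\bar b_j(y)$ (Lemma B.1). Hence

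$$\bar b_t(y)=A_{t+1}(y_{t+1})\cdots A_H(y_H).\tag{3}$$

**Features.** Let $\mathcal B_t$ be the span of the functions

$$ay\mapsto\mathbb 1\{a=a'\}\,[\bar b_{t+1}(y)]_i,$$

over all tokens $a'$ and coordinates $i$. Let $\mathcal T_t$ be the span of these functions and their first partial derivatives with respect to the matrix entries in (3). Both spaces contain the constants and have polynomial dimension. Neither depends on the choice of coordinates in (2).

**Conditions.** We assume the following for some $\gamma\in(0,1]$.

- **(C1) Conditioning.** For every $t<H$, the coordinates in (2) can be chosen so that $\mathbb E_{D_t}[u_tu_t^\top]=I$ and $\operatorname{Cov}_{\nu_t}(b_t)\succeq\gamma I$.
- **(C2) Diversity.** For every $t<H$ and every $x$ in the support of $D_t$,
$$\mathbb E_{q_c(\cdot\mid x)}g^2\ge\gamma\,\mathbb E_{\rho_t}g^2\quad(g\in\mathcal T_t),\qquad \mathbb E_{q_r(\cdot\mid x)}g^2\ge\gamma\,\mathbb E_{\rho_t}g^2\quad(g\in\mathcal B_t).$$
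- **(C3) Teacher gap.** For uniformly random $t$, $\;\mathbb E[\mu(xy_c)-\mu(xy_r)]\ge\gamma$.

Condition (C2) compares the weak responses to one prompt with the pooled weak responses. No condition asks a teacher to produce good responses.

### 3.2 Weak Pairs Determine the Whole Utility

**Theorem 3.1 (Delta learning for low-rank utilities).** *Assume the setup of Section 3.1, including (C1)–(C3). There is an algorithm, given $w,\gamma,\lambda$ and $\varepsilon,\zeta\in(0,1)$, whose sample size, number of teacher calls and running time are*

$$\operatorname{poly}\bigl(H,V,w,1/\gamma,1/|\lambda|,1/\varepsilon,\log(1/\zeta)\bigr).$$

*With probability at least $1-\zeta$, it returns a matrix product $\hat\mu$ satisfying*

$$\max_{s\in\Sigma^H}\bigl|\hat\mu(s)-(\mu(s)-m_0)\bigr|\le\varepsilon.\tag{4}$$

The number $m_0$ is a constant and affects no comparison between responses.

**Corollary 3.2 (Extrapolated gain).** *Under the same assumptions, the following hold with probability at least $1-\zeta$.*

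1. *For every student and prompt, choosing among the student's samples by $\hat\mu$ loses at most $2\varepsilon$ relative to choosing by $\mu$.*
2. *For every student $\pi_0$, prompt $x$ and $\beta>0$, the policy proportional to $\pi_0(y\mid x)e^{\hat\mu(xy)/\beta}$ maximizes $\mathbb E_\pi\mu-\beta\,\mathrm{KL}(\pi\|\pi_0)$ to within $2\varepsilon$.*
3. *Suppose $\mu$ is the total transition reward of a deterministic automaton with at most $w$ states at each position. Then, for every prompt, the learner finds an $\varepsilon$-optimal response in polynomial time.*

**Remark 3.1 (Simple teachers).** An $n$-gram teacher with token probabilities at least $p_0$ satisfies $q_c(y\mid x)\ge p_0^n\rho_t(y)$. It therefore meets the first half of (C2) for every utility. For the second half, suppose each first token has probability at least $p_0$, and given that token $\operatorname{Cov}(b_{t+1})\succeq\sigma^2I$ with $\sigma\le1$. In the coordinates of (C1) we have $\|b_{t+1}\|\le2$. An affine function of $b_{t+1}$ is then at most $5/\sigma$ times its root mean square, which gives the constant $p_0\sigma^2/25$.

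**Remark 3.2 (Density ratios may be infinite).** Suppose $\mu$ is a combination of polynomially many parities. By (5) below, each $\mathcal T_t$ lies in the span of a polynomial number $M$ of parities. If every nonconstant parity has bias at most $1/(2M)$ under each response law, then (C2) holds with constant $1/3$. Such laws can have polynomial support (Naor & Naor, 1993), and can be shifted by any function of the prompt. The teachers may thus give probability zero to almost every response covered by (4).

**Remark 3.3 (Judges that see only the delta).** The proof tolerates a pointwise error in (1) of $|\lambda|/\operatorname{poly}(H,V,w,1/\gamma,1/\varepsilon)$. Suppose ties have probability $F\bigl((\mu(xy_c)-\mu(xy_r))/T\bigr)$, for a fixed smooth $F$ with $F''(0)\ne0$. Taylor expansion gives (1) with $\lambda=-F''(0)/T^2$ and error $O(T^{-3})$. The theorem therefore applies when $T$ is a sufficiently large polynomial.

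**Proof sketch of Theorem 3.1.** We estimate $A_H,\dots,A_1$ in that order. Appendix B gives the full proof.

*One response measures a contrast.* Suppose the later matrices are known to accuracy $\delta$. We weight a teacher's response so that its covariance with $\mu$ approximates a prescribed linear functional of $\mu(x\,\cdot)$. For the chosen teacher, the weights match both the estimated features and their derivatives. The bias is then of order $\delta^2$. For the rejected teacher, bias of order $\delta$ is enough.

*A pair multiplies two contrasts.* Multiplying $z$ by the two centered weights removes $\alpha_c$ and $\alpha_r$. What remains is a product of two measurements of the same unknown prompt state $u_t(x)$.

*Errors do not accumulate.* We regress the next state on the current state, using the rejected response as an instrument. The instrument's bias cancels. The new matrix has error at most $P\delta^2$, where the polynomial $P$ is independent of $t$. Taking $\delta\le1/P$ closes the induction.

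## 4 Analysis

### 4.1 Which feedback makes a pair informative?

Let the judge assign independent grades $J_c,J_r\in\{\pm1\}$ with means $\mu(xy_c)$ and $\mu(xy_r)$. A **feedback rule** is a fixed, known distribution $R(o\mid J_c,J_r)$ on a finite set. The learner sees the pair and the outcome $o$. Every rule has a unique expansion

$$R(o\mid J_c,J_r)=R_0(o)+J_cR_1(o)+J_rR_2(o)+J_cJ_rR_3(o).$$

We call the rule **additive** if $R_3\equiv0$.

| What is reported | Additive? |
|---|---|
| Only which teacher wrote each response | Yes |
| The grade of one randomly selected response | Yes |
| The better response, with ties broken by a coin | Yes |
| Whether the grades differ | No |
| Whether the chosen response passes and the rejected one fails | No |

We use the decisional **learning parity with noise (LPN)** assumption at a constant noise rate $\eta\in(0,1/2)$ (Blum et al., 1993). Draw $S\subseteq[n]$ uniformly. A sample consists of a uniform $X\in\{\pm1\}^n$ and the label $\chi_S(X)=\prod_{j\in S}X_j$, flipped with probability $\eta$. The assumption is that no polynomial-time algorithm distinguishes such samples from uniformly labeled ones with non-negligible advantage.

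**Theorem 4.1 (Dichotomy).** *Every non-additive rule gives the guarantee of Theorem 3.1 on all instances satisfying (C1)–(C3). Under LPN, no additive rule does.*

*More precisely, put $\theta=(1-2\eta)/2$. There are instances indexed by $S\subseteq[n]$, with the same known teachers and prompt laws, that satisfy (C1)–(C3) with $V=2$ and $H,w,1/\gamma=\operatorname{poly}(n)$. They have a distribution of test prompts with the following properties.*

1. *The optimal utility on every test prompt is $\theta$. With high probability, all responses in a polynomial-size set of pairs have utility $o(1)$.*
2. *With any non-additive rule, a polynomial-time learner answers every test prompt optimally, with high probability.*
3. *With any additive rule, under LPN, every polynomial-time learner has expected test utility at most $o(1)$ for uniform $S$. This remains true if it also receives individually graded teacher responses on fresh prompts, and demonstrations of expected utility at least $(1-2\eta)\theta$ on fresh test prompts.*

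For $\eta=0.005$, the demonstrations attain 99% of the optimum and still do not help.

### 4.2 How diverse must the chosen teacher be?

The utility on each prompt lies in $\mathcal B_t$, so diversity on that space might seem sufficient. It is not, even with unlimited computation.

**Proposition 4.2.** *Weaken (C2) by replacing $\mathcal T_t$ with $\mathcal B_t$. For infinitely many $H$, there are two instances satisfying the weakened conditions with $V=2$, $w=1$ and $1/\gamma=O(H^2)$ that have the following property. Any algorithm attaining (4) on both, with $\varepsilon=1/(20\sqrt H)$ and probability $2/3$, needs $e^{\Omega(\sqrt H)}$ pairs. This holds even if it sees both grades.*

## 5 Related Work

**Learning from weak preferences.** Brown et al. (2019) use ranked demonstrations to outperform the demonstrator, and Burns et al. (2023) study weak supervision of strong models. Pan et al. (2025) characterize the DPO optimum for independently sampled chosen and rejected responses. Lee et al. (2026) examine delta learning on reasoning tasks, and Curci et al. (2026) study biases inherited from a single pair of generators. Jourdan and Flammarion (2026) give examples where preferences are statistically more informative than pointwise labels. Our separation is computational.

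**Learning low-rank sequence models.** Automata are learnable with adaptive queries (Angluin, 1987; Beimel et al., 2000). Interactive access also underlies the algorithms of Kakade et al. (2023), Liu and Moitra (2024), and Golowich et al. (2025). Noisy parity is a standard obstruction to learning from independent samples (Mossel & Roch, 2005), although Cheng (2026) learns random automata from one label per word. The closest passive precedent we know is Bshouty et al. (2005), who find large Fourier coefficients from correlated uniform examples. To our knowledge, earlier work does not recover low-rank utilities uniformly from passive feedback on prompt-dependent teachers.

**Techniques.** The backward sweep follows matrix product state tomography and tensor-train decomposition (Cramer et al., 2010; Oseledets, 2011; Bakshi et al., 2024). Hefny et al. (2015) use instrumental regression to learn dynamical systems. Feature-matching weights come from survey calibration (Deville & Särndal, 1992). Removing first-order nuisance error is the principle behind orthogonal estimation (Chernozhukov et al., 2018). Our step is to calibrate against the derivatives of the partly learned product, which makes the sweep stable.

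## 6 Conclusion

For well-conditioned low-rank utilities and sufficiently diverse teachers, feedback on weak pairs determines the value of arbitrarily strong responses in polynomial time. For pass/fail judges, under LPN, interaction between the two grades is exactly what this requires. Whether a gradient-based preference objective can obtain the same guarantee remains open.

## References

- Angluin (1987). Learning regular sets from queries and counterexamples. *Information and Computation*.
- Bakshi et al. (2024). Learning the closest product state. arXiv:2411.04283.
- Beimel, Bergadano, Bshouty, Kushilevitz, Varricchio (2000). Learning functions represented as multiplicity automata. *JACM*.
- Blum, Furst, Kearns, Lipton (1993). Cryptographic primitives based on hard learning problems. *CRYPTO*.
- Brown, Goo, Nagarajan, Niekum (2019). Extrapolating beyond suboptimal demonstrations via inverse reinforcement learning from observations. *ICML*.
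- Bshouty, Mossel, O'Donnell, Servedio (2005). Learning DNF from random walks. *JCSS*.
- Burns et al. (2023). Weak-to-strong generalization. arXiv:2312.09390.
- Cheng (2026). Polynomial-time learning of random automata from one label per word. arXiv:2611.32959.
- Chernozhukov et al. (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal*.
- Cramer et al. (2010). Efficient quantum state tomography. *Nature Communications*.
- Curci, Simonazzi, Molinari, Zugarini (2026). Exploring the limits of the delta learning hypothesis. arXiv:2610.37058.
- Deville, Särndal (1992). Calibration estimators in survey sampling. *JASA*.
- Geng et al. (2025). The delta learning hypothesis: Preference tuning on weak data can yield strong gains. arXiv:2507.06187.
- Goldreich, Levin (1989). A hard-core predicate for all one-way functions. *STOC*.
- Golowich, Liu, Shetty (2025). Provably learning from modern language models via low logit rank. arXiv:2512.09892.
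- Hefny, Downey, Gordon (2015). Supervised learning for dynamical system learning. *NeurIPS*.
- Jourdan, Flammarion (2026). Learning distributions from samples and qualities. arXiv:2610.17956.
- Kakade, Krishnamurthy, Mahajan, Zhang (2023). Learning hidden Markov models using conditional samples. arXiv:2302.14753.
- Kushilevitz, Mansour (1993). Learning decision trees using the Fourier spectrum. *SIAM J. Computing*.
- Lee et al. (2026). Decomposing the delta. arXiv:2604.08723.
- Liu, Moitra (2024). Model stealing for any low-rank language model. arXiv:2411.07536.
- Mossel, Roch (2005). Learning nonsingular phylogenies and hidden Markov models. *STOC*.
- Naor, Naor (1993). Small-bias probability spaces. *SIAM J. Computing*.
- Oseledets (2011). Tensor-train decomposition. *SIAM J. Scientific Computing*.
- Pan, Cai, Chen, Zhong, Wang (2025). What matters in data for DPO? arXiv:2508.18312.
- Rafailov et al. (2023). Direct preference optimization. *NeurIPS*.

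## Appendix A: Limitations

The algorithm needs prompts of every length, sample access to both teachers, and feedback on tied as well as untied pairs. We have not optimized its polynomial exponents or tested (C1)–(C3) on trained language models. For general low-rank utilities it returns a reward model. We claim efficient maximization only in Corollary 3.2(3) and on the instances of Theorem 4.1.

## Appendix B: Full Proofs

Matrix norms are operator norms. We write $O^*(r)$ for a quantity of norm at most $(HVw/\gamma)^Kr$, where $K$ is an absolute constant. These bounds are uniform in all strings and positions, and $K$ does not depend on $\delta$. We set $\delta=\varepsilon(HVw/\gamma)^{-K'}$ for a sufficiently large absolute constant $K'$. Write $\mu_x$ for the function $y\mapsto\mu(xy)$.

### B.1 Additional Preliminaries

Call the coordinates at level $t$ **balanced** if $\frac12I\preceq\mathbb E_{D_t}[u_tu_t^\top]\preceq2I$. Level $H$ has $w_H=0$ and is balanced by convention.

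**Lemma B.1.** *The matrices $A_j(a)$ exist, are unique, and have last row $(0,\dots,0,1)$. In balanced coordinates, $\|u_t\|\le\sqrt{2/\gamma}$, $\|\bar b_t\|\le3$, and every product of consecutive matrices has norm at most $C=6/\sqrt\gamma$.*

*Proof.* The vectors $u_t(x)$ span $\mathbb R^{w_t}$, so averaging (2) gives $\mathbb E_{\nu_t}b_t=0$. Hence the coordinates of $\bar b_t$ are linearly independent.

For $i<j$ and $v\in\Sigma^{j-i}$, equation (2) gives

$$\langle u_i(x),b_i(vy)\rangle=\bigl\langle(u_j(xv),\,m_j(xv)-m_i(x)),\ \bar b_j(y)\bigr\rangle.$$

Multiply by $u_i(x)$ and average over $D_i$ to obtain

$$b_i(vy)=\mathbb E[u_iu_i^\top]^{-1}\,\mathbb E\bigl[u_i(x)\,(u_j(xv),\,m_j(xv)-m_i(x))^\top\bigr]\,\bar b_j(y).\tag{5}$$

Taking $j=i+1$ proves existence, and linear independence proves uniqueness. For general $j$, the matrix in (5) must equal the top $w_i$ rows of $A_{i+1}\cdots A_j$.

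In the coordinates of (C1),

$$\gamma\|u_t(x)\|^2\le\operatorname{Var}_{\nu_t}(\mu_x)\le1,\qquad \|b_t(y)\|^2=\mathbb E_{D_t}(\mu(xy)-m_t(x))^2\le4.$$

Passing to balanced coordinates changes these norms by a factor of at most $\sqrt2$. The matrix in (5) then has norm at most $\sqrt2(\sqrt{2/\gamma}+2)$. The last row adds at most $1$. ∎

Let $W$ be the matrix formed by placing the top $w_t$ rows of the matrices $A_{t+1}(a)$ side by side. With $e_a$ the standard basis vector for token $a$, the same comparison of coefficients gives

$$b_t(ay)=W\bigl(e_a\otimes\bar b_{t+1}(y)\bigr),\qquad \bigl(u_{t+1}(xa),\,m_{t+1}(xa)-m_t(x)\bigr)_{a\in\Sigma}=W^\top u_t(x).\tag{6}$$

**Lemma B.2.** *Let $B(A)$ be a product of consecutive matrices in balanced coordinates, evaluated on a fixed string. If $\|\hat A_j(a)-A_j(a)\|\le\delta$ for these matrices, then*

$$B(\hat A)=B(A)+\nabla B(A)(\hat A-A)+O^*(\delta^2),\qquad \nabla B(\hat A)=\nabla B(A)+O^*(\delta).$$

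*Consequently $B(\hat A)=B(A)+O^*(\delta)$ and*

$$B(A)=B(\hat A)+\nabla B(\hat A)(A-\hat A)+O^*(\delta^2).$$

*Proof.* Expand the perturbed product. At most $H^k$ terms contain $k$ error matrices, and each has norm at most $C^{k+1}\delta^k$. Since $HC\delta\le1/2$, the terms with $k\ge1$ sum to $O^*(\delta)$ and those with $k\ge2$ sum to $O^*(\delta^2)$. Each partial derivative is zero or consists of two shorter products separated by a matrix unit. Applying the first-order bound to those products proves the claim about $\nabla B$. ∎

**Lemma B.3.** *Let $W$ have $k$ rows, with $WW^\top\succeq\sigma^2I$. Let $Q$ be symmetric with $\|Q-W^\top W\|\le e\le\sigma^2/4$. Then exactly $k$ eigenvalues of $Q$ exceed $\sigma^2/2$. If $\Lambda,U$ contain these eigenvalues and their eigenvectors, then $\tilde W=\Lambda^{1/2}U^\top$ satisfies*

$$\|\tilde W-OW\|\le5\|W\|e/\sigma^2$$

*for some orthogonal matrix $O$.*

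*Proof.* Weyl's inequality gives the count and the bound $\|\tilde W^\top\tilde W-W^\top W\|\le2e$. Put $F=\tilde WW^\top(WW^\top)^{-1}$. Then

$$\|F^\top F-I\|\le2e/\sigma^2,\qquad\|F^\top\tilde W-W\|\le2e/\sigma.$$

The orthogonal polar factor $O$ of $F$ satisfies $\|F-O\|\le2e/\sigma^2$. Combine these bounds with $\|\tilde W\|\le\sqrt2\|W\|$ and $\sigma\le\|W\|$. ∎

### B.2 Full Proof of Theorem 3.1

We maintain the following invariant, starting from $t=H$, where it is vacuous.

> **Invariant $I(t)$.** Balanced coordinates have been fixed at all levels $j\ge t$. The learner has matrices with $\|\hat A_j(a)-A_j(a)\|\le\delta$ for all $j>t$. It also has an efficiently computable function $\tau_t$, with $\|\tau_t(y)\|\le6/\gamma$, such that
> $$u_t(x)=\operatorname{Cov}_{\nu_t}(\tau_t,\mu_x)\quad\text{for every }x\in\Sigma^t.$$

The last identity is exact, because $\tau_t$ will define the coordinates. Fix $t<H$ and assume $I(t+1)$. Every estimate below uses fresh samples.

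A **contrast** is a linear functional on functions $g:\Sigma^{H-t}\to\mathbb R$ of one of the forms

$$\operatorname{Cov}_{\nu_t}(\tau,g),\qquad \operatorname{Cov}_{\nu_{t+1}}(\tau,g(a\,\cdot)),\qquad \mathbb E_{\nu_{t+1}}g(a\,\cdot)-\mathbb E_{\nu_t}g,$$

where $\tau$ is a known scalar function bounded by $6/\gamma$. By the definition of $\rho_t$, every contrast $\ell$ satisfies

$$\ell(1)=0,\qquad \ell(g)=O^*\bigl(\|g\|_{L^2(\rho_t)}\bigr).\tag{7}$$

For a known bounded $g$, we can estimate $\ell(g)$ from the chosen responses in unused tuples.

**Proposition B.4 (One response measures a contrast).** *Let $(q,\kappa)$ be $(q_c,\delta^2)$ or $(q_r,\delta)$. Given a contrast $\ell$, a prompt $x$ in the support of $D_t$, and $y\sim q(\cdot\mid x)$, we can compute in polynomial time a random weight $\psi=O^*(\kappa^{-2})$ with*

$$\mathbb E[\psi\mid x]=0,\qquad\mathbb E[\psi\,\mu(xy)\mid x]=\ell(\mu_x)+O^*(\kappa).$$

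*Proof.* **Features.** Let $B(A;y)=A_{t+2}(y_{t+2})\cdots A_H(y_H)$. For the chosen teacher, take

$$\mathcal V=\mathcal T_t,\qquad Z(ay)=e_a\otimes\bigl(B(\hat A;y),\ \delta\operatorname{vec}\nabla B(\hat A;y)\bigr).$$

For the rejected teacher, take $\mathcal V=\mathcal B_t$ and $Z(ay)=e_a\otimes B(\hat A;y)$. In both cases $Z=O^*(1)$, and the following hold in the supremum norm:

- (i) Each coordinate of $Z$ is within $O^*(\kappa)$ of a member of $\mathcal V$.
- (ii) $\mu_x=\langle\phi_x,Z\rangle+O^*(\kappa)$ for some vector $\phi_x=O^*(1)$.

Property (i) follows from Lemma B.2. For (ii), write

$$\mu(xay)=\bigl\langle(u_{t+1}(xa),m_{t+1}(xa)),\,B(A;y)\bigr\rangle$$

and expand $B(A;y)$ around $\hat A$ by the same lemma. The coefficients on the scaled derivatives involve $(A-\hat A)/\delta$, which is $O^*(1)$.

**A good weight exists.** All moments below are under $q(\cdot\mid x)$. By (7) and (C2), $\ell$ has norm $O^*(1)$ on $\mathcal V$ with respect to this $L^2$ norm. The Riesz representation theorem gives $h^*$ with $\|h^*\|_2=O^*(1)$ and $\mathbb E[h^*g]=\ell(g)$ for all $g\in\mathcal V$. Taking $g=1$ shows that $\mathbb Eh^*=0$. By (i),

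$$\operatorname{Cov}(h^*,Z)-\ell(Z)=O^*(\kappa).$$

**Ridge regression finds one.** Let $\Gamma=\operatorname{Cov}(Z)$ and

$$h=\bigl\langle(\Gamma+\kappa^2I)^{-1}\ell(Z),\,Z\bigr\rangle.$$

This function minimizes

$$\kappa^2\operatorname{Var}(h)+\|\operatorname{Cov}(h,Z)-\ell(Z)\|^2$$

over all functions. Indeed, projecting onto the span of the centered coordinates of $Z$ preserves the second term and does not increase the first. On that span, the formula solves the normal equations.

Comparison with $h^*$ gives $\operatorname{Var}(h)=O^*(1)$ and $\operatorname{Cov}(h,Z)-\ell(Z)=O^*(\kappa)$. Now (ii), (7) and Cauchy–Schwarz give

$$\operatorname{Cov}(h,\mu_x)=\ell(\mu_x)+O^*(\kappa).$$

**Sampling.** Replace $\Gamma$ by the empirical covariance of fresh teacher responses, and replace $\ell(Z)$ by its empirical estimate. Call the resulting function $\hat h$. It is always $O^*(\kappa^{-2})$, because the empirical covariance is positive semidefinite.

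By Hoeffding's inequality, polynomially many samples make both estimation errors at most $\kappa^5$ with probability $1-\kappa^3$. On this event the regularized inverses differ by at most $\kappa^{-4}\kappa^5$, so $\hat h-h=O^*(\kappa)$. The failure event contributes $O^*(\kappa)$ in expectation.

Finally, draw a fresh $y'\sim q(\cdot\mid x)$ and set $\psi=\hat h(y)-\hat h(y')$. Given $x$ and $\hat h$, this weight has mean zero and satisfies $\mathbb E[\psi\,\mu(xy)]=\operatorname{Cov}(\hat h,\mu_x)$. ∎

**Proposition B.5 (A pair multiplies two contrasts).** *Let $\ell,\ell'$ be vectors of at most $V(w+1)$ contrasts. There is a function*

$$v(x)=\ell'(\mu_x)+O^*(\delta)$$

*on the support of $D_t$, which does not depend on $\ell$, such that we can estimate $\mathbb E_{D_t}[v(x)\ell(\mu_x)^\top]$ to within $O^*(\delta^2)$. The estimate uses polynomial resources and fails with probability at most $\zeta/(5H)$.*

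*Proof.* Apply Proposition B.4 coordinatewise, with independent randomness. Compute $\psi_c$ for $\ell$ from $y_c$, and $\psi_r$ for $\ell'$ from $y_r$. Define $v(x)=\mathbb E[\psi_r\,\mu(xy_r)\mid x]$.

Given $x$, the pairs $(y_c,\psi_c)$ and $(y_r,\psi_r)$ are independent, and both weights have mean zero. The first two terms of (1) therefore vanish in the product:

$$\lambda^{-1}\mathbb E[z\,\psi_r\psi_c^\top\mid x]=v(x)\,\mathbb E[\psi_c\,\mu(xy_c)\mid x]^\top=v(x)\ell(\mu_x)^\top+O^*(\delta^2).$$

Each summand $z\psi_r\psi_c^\top/\lambda$ is $O^*(\delta^{-6}/|\lambda|)$. Average independent copies and apply Hoeffding's inequality. ∎

A pointwise error of $|\lambda|\delta^8$ in (1) adds only $O^*(\delta^2)$ to this estimate. This proves the tolerance stated in Remark 3.3.

**Proof of Theorem 3.1.** We derive $I(t)$ from $I(t+1)$ in three steps.

**Step 1: find a rough model of level $t$.** Use the coordinates of (C1) at level $t$, and define

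$$\ell(g)=\Bigl(\operatorname{Cov}_{\nu_{t+1}}(\tau_{t+1},g(a\,\cdot)),\ \ \mathbb E_{\nu_{t+1}}g(a\,\cdot)-\mathbb E_{\nu_t}g\Bigr)_{a\in\Sigma}.$$

By $I(t+1)$ and (6), $\ell(\mu_x)=W^\top u_t(x)$. Proposition B.5 with $\ell'=\ell$, followed by symmetrization, estimates $W^\top W$ to within $O^*(\delta)$.

Equation (6) and $\|\bar b_{t+1}\|\le3$ give $\gamma I\preceq\operatorname{Cov}_{\nu_t}(b_t)\preceq9WW^\top$. Lemma B.3 with $\sigma^2=\gamma/9$ therefore recovers $w_t$ and a matrix $\tilde W=OW+O^*(\delta)$. If $w_t=0$, the remaining steps are vacuous. Otherwise, rotate the coordinates at level $t$ so that $O=I$; this preserves (C1). The computable function

$$\tilde b(ay)=\tilde W\bigl(e_a\otimes B(\hat A;y)\bigr)$$

then equals $b_t(ay)+O^*(\delta)$. In particular, $\|\tilde b\|\le3$.

**Step 2: fix the coordinates.** Estimate $\operatorname{Cov}_{\nu_t}(\tilde b)$ to within $\delta$, with failure probability $\zeta/(5H)$. The estimate satisfies

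$$\hat\Gamma=\operatorname{Cov}_{\nu_t}(b_t)+O^*(\delta)\succeq(\gamma/2)I.$$

Set $\tau_t=\hat\Gamma^{-1}\tilde b$. Then $\|\tau_t\|\le6/\gamma$, and for every $x$,

$$\operatorname{Cov}_{\nu_t}(\tau_t,\mu_x)=Gu_t(x),\qquad G=\hat\Gamma^{-1}\operatorname{Cov}_{\nu_t}(\tilde b,b_t)=I+O^*(\delta).$$

Replace $(u_t,b_t)$ by $(Gu_t,G^{-\top}b_t)$. These coordinates are balanced, and the contrast vector $\ell^\circ(g)=\operatorname{Cov}_{\nu_t}(\tau_t,g)$ satisfies $\ell^\circ(\mu_x)=u_t(x)$ exactly. The matrices already estimated are unaffected. From now on, $W$ refers to the new coordinates.

**Step 3: estimate the new matrices.** Apply Proposition B.5 twice, with $\ell'=\ell^\circ$ both times. For the same function $v=u_t+O^*(\delta)$, we obtain estimates of

$$M_1=\mathbb E[v\,u_t^\top],\qquad M_2=\mathbb E[v\,\ell(\mu_x)^\top]=M_1W,$$

each with error $O^*(\delta^2)$. The identity $M_2=M_1W$ is exact, whatever the error in $v$. Since the coordinates are balanced, the smallest singular value of $M_1$ is at least $1/4$. Hence

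$$\hat W:=\hat M_1^{-1}\hat M_2=W+O^*(\delta^2).$$

The polynomial hidden here depends only on the fixed bounds in $I(t+1)$, so it is the same at every level. Our choice of $\delta$ makes the error at most $\delta$. Split $\hat W$ into its token blocks and append the known last rows. This gives $\hat A_{t+1}$ and proves $I(t)$.

**The final sign.** By (C3), $\mu$ is not constant, so $w_0=1$. There is only one prompt of length zero, and Step 2 gives $u_0=\pm1+O^*(\delta)$. Let $\hat b_0(s)$ be the first entry of $\hat A_1(s_1)\cdots\hat A_H(s_H)$. By (2) and Lemma B.2,

$$\hat b_0(s)=\pm(\mu(s)-m_0)+O^*(\delta)\quad\text{for every }s,$$

with one sign common to all $s$.

Estimate the mean of $\hat b_0(xy_c)-\hat b_0(xy_r)$, for uniform $t$, to within $\gamma/4$ and with failure probability $\zeta/5$. By (C3), the estimate reveals the unknown sign. Multiplying $\hat b_0$ by that sign gives $\hat\mu$ with error $O^*(\delta)\le\varepsilon$. A union bound over the four estimates at each level and the final estimate completes the proof. ∎

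### B.3 Full Proof of Corollary 3.2

In parts 1 and 2, replacing $\mu-m_0$ by $\hat\mu$ changes the objective by at most $\varepsilon$ at every candidate. A maximizer of the new objective is therefore $2\varepsilon$-optimal. In part 2, the stated policy is that maximizer by the Gibbs variational principle.

For part 3, multiply the estimated matrices along a prefix $x$, starting from the row vector $(\pm1,0)$ with the sign found above. By (6) and Lemma B.2, this gives

$$(\hat u(x),\hat m(x))=(u_t(x),\,m_t(x)-m_0)+O^*(\delta).$$

Two prefixes reaching the same automaton state have functions $\mu_x$ that differ by a constant. They therefore have the same $u_t$, and their estimates $\hat u$ lie within a known distance $d=O^*(\delta)$.

Run a beam search from the prompt. At each position, extend all retained prefixes by every token and sort them by decreasing $\hat m$. Retain a prefix only if its $\hat u$ is more than $d$ from that of every prefix already retained. At most $w$ prefixes survive.

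For each discarded $x$, some retained $x'$ has $\hat m(x')\ge\hat m(x)$ and $\|\hat u(x')-\hat u(x)\|\le d$. By (2), $\mu(x'y)\ge\mu(xy)-O^*(\delta)$ for every $y$. The total loss over $H$ positions is $O^*(\delta)\le\varepsilon$. ∎

### B.4 Full Proof of Theorem 4.1

If $R_3(o)\ne0$, the indicator of outcome $o$ satisfies (1) with $\lambda=R_3(o)$. Theorem 3.1 then proves the first claim.

**The instances.** A string consists of $n$ questions $X_1,\dots,X_n\in\{\pm1\}^n$, followed by answers $Y_1,\dots,Y_n\in\{\pm1\}$ and a final token $Y_0$. Set

$$\mu=\frac{\theta}{n+1}\Bigl(Y_0+\sum_{i=1}^nY_i\,\chi_S(X_i)\Bigr).$$

All prompts are uniform. The rejected teacher writes uniform tokens. The chosen teacher does the same, except that it sets $Y_0=1$ with probability $3/4$. A test prompt consists of $n$ uniform questions.

**The conditions hold.** The $n+1$ parities in $\mu$ have disjoint supports. Fix $t$. Parities contained in the prompt contribute only to $m_t$. Each parity crossing the split gives one coordinate of $u_t$, namely its prompt part. The parities contained in the response share one further coordinate of $u_t$, equal to $1$.

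These coordinates are orthonormal under $D_t$. The corresponding centered coordinates of $b_t$ depend on disjoint sets of independent tokens, and each has variance at least $\frac34(\theta/(n+1))^2$. This gives (C1) with $w\le n+1$.

The response laws and $\rho_t$ all have densities in $[1/2,3/2]$ relative to the uniform law. Thus (C2) holds with constant $1/3$. The teacher gap is $\theta/(2n+2)$, which gives (C3).

**Parts 1 and 2.** The optimum on each test prompt is $\theta$. On a training string, the terms $Y_i\chi_S(X_i)$ are independent uniform signs. Their sum exceeds $n^{2/3}$ in absolute value with probability at most $2e^{-n^{1/3}/2}$. A union bound proves part 1.

For part 2, apply Theorem 3.1 with $\varepsilon=\theta/(2n+2)$. Flipping any $Y_i$ changes $\mu$ by exactly $2\theta/(n+1)$ in absolute value. Comparing the two values of $\hat\mu$ therefore identifies each correct token.

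**Part 3.** We simulate all the learner's data from LPN samples.

First, for either teacher, we can generate a complete string $s$ together with a sign $G$ such that $\mathbb E[G\mid s]=2\mu(s)$. Choose $i$ uniformly from $\{0,\dots,n\}$.

- If $i\ge1$, take an LPN sample $(X,L)$ and set $X_i=X$. Draw the other tokens from their prescribed laws, and put $G=LY_i$.
- If $i=0$, draw the whole string and let $G$ be $Y_0$, flipped with probability $\eta$.

The law of $s$ does not depend on $i$, so $G$ has the required conditional mean. The three kinds of data are now obtained as follows.

*Graded responses.* Report $G$ with probability $1/2$, and a uniform sign otherwise.

*Pairs.* Choose one side by a fair coin, and generate $(s,G)$ for its teacher. Use the first $t$ tokens as the prompt, and draw the other teacher's response. Draw the outcome from $R_0+GR_1$ if the coin selected the chosen side, and from $R_0+GR_2$ otherwise. Both are probability distributions, being averages of $R$ over one grade. The law of $(x,y_c,y_r)$ does not depend on the coin. The conditional law of the outcome is therefore

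$$R_0+\mu(xy_c)R_1+\mu(xy_r)R_2,$$

which is exactly the law produced by an additive rule.

*Demonstrations.* Use $n$ LPN samples as questions and answers, and set $Y_0=1$. The expected utility is at least $(1-2\eta)\theta$.

Run the learner on this data, and test it on the inputs of $n$ fresh LPN samples. Compare its answer with the withheld label at a uniformly random index. For uniform labels, agreement has probability $1/2$. For LPN labels, it has probability

$$\frac12+\frac{1-2\eta}{2n}\sum_{i=1}^n\mathbb E[Y_i\chi_S(X_i)].$$

Under LPN the sum is negligible. The expected test utility is thus at most $\theta/(n+1)$ plus a negligible term. By the argument for part 2, this also rules out attaining (4) in polynomial time. ∎

### B.5 Full Proof of Proposition 4.2

Let $k$ be large, and put $H=k^2+1$ and $d_j=(1-1/k)^j$. For $s\in\{\pm1\}^H$, define

$$L_j=\sum_{i\le j}d_is_i,\qquad \mu_\pm(s)=\frac1{4H}\Bigl(2\sum_{j=1}^Hs_j\ \pm\ L_{H-1}\Bigr).$$

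At each position $j<H$, both teachers write $-\operatorname{sign}(L_{j-1})$ with probability $3/4$, where $\operatorname{sign}(0)=1$. The last token is independent of the others. It equals $1$ with probability $3/4$ for the chosen teacher and $1/2$ for the rejected teacher. Prompts are prefixes of this process.

**The weakened conditions hold.** Both utilities are sums of single-token terms, so $w=1$ and we may take $u_t=1$. The last token gives $b_t$ variance at least $3/(16H^2)$ after any prefix of length $t<H$. Every token has probability at least $1/4$. This proves (C1), and Remark 3.1 gives the weakened (C2) for both teachers with constant $\Omega(H^{-2})$. The teacher gap is $1/(4H)$.

**The data barely distinguish the utilities.** Put $U_j=|L_j|/d_{j+1}$. Then $U_0=0$ and, for $j<H-1$,

$$U_{j+1}=\frac{|U_j+\xi_j|}{1-1/k},$$

where the $\xi_j$ are independent signs with mean $-1/2$. If $U_j<1$, then $U_{j+1}\le3$. If $1\le U_j\le k/8$, then $U_{j+1}-U_j\le\xi_j+1/4$.

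Consequently, $U$ can exceed $k/8$ only if some consecutive run satisfies $\sum(\xi_j+1/4)\ge k/8-3$. For a run of length $l$, Hoeffding's inequality bounds this probability by

$$\exp\Bigl(-\frac{(k/8-3+l/4)^2}{2l}\Bigr)\le\exp\Bigl(-\frac{k/8-3}{2}\Bigr).$$

There are at most $H^2$ runs. Hence $|L_{H-1}|\le ke^{-k}$ except with probability $e^{-\Omega(k)}$. It follows that $\mathbb E|\mu_+-\mu_-|\le e^{-\Omega(k)}$ on every training string. Coupling the grades shows that $M$ pairs from the two instances have total variation distance at most $Me^{-\Omega(k)}$. Teacher calls add no information, since the instances have the same teachers.

**The utilities differ elsewhere.** The range of $\mu_+-\mu_-$ has length

$$\frac1H\sum_{j<H}d_j\ge\frac1{4k}>4\varepsilon.$$

No function can therefore approximate both utilities to within $\varepsilon$, even after subtracting constants. A successful algorithm would distinguish the two instances, which requires $M\ge e^{\Omega(\sqrt H)}$. ∎
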